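# Limits of certified regions of attraction for aperiodic-sampled bias-free tanh controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a region of attraction (RoA) can be certified for a sampled neural controller by local sector bounds and interval bound propagation. The plant is linear, with one input and a controllable real eigenvalue $\lambda>1$. The controller is a bias-free $\tanh$ network that respects the actuator limit by itself, and transmissions are at least $\vartheta$ steps apart. For $l$ hidden layers of any width and any causal trigger, the certified extent of the unstable mode is at most a constant times $l^{3/2}\max_{1\le K\le l}2^{-K/2}\lambda^{-\vartheta/(2K)}$. If the other modes are stable and $\lambda^\vartheta\ge2$, a network of width three attains this bound up to a factor polynomial in $l$. For such plants, the optimum is of order $\lambda^{-\vartheta/(2l)}$ at fixed depth, and is $2^{-(1+o(1))\sqrt{\vartheta\log_2\lambda}}$ at the best depth polynomial in $\vartheta$. The loss comes from the certificate: with tighter preactivation bounds, depth $O(\log\vartheta)$ certifies a constant fraction of the largest possible extent.

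## 1 Introduction

Event- and self-triggered schemes reduce how often a neural controller is evaluated. Ma, Hu, Yang and Wu (2025) propose ellipsoidal RoA estimates for such loops. They take a network without biases, bound its preactivations by interval bound propagation (IBP), and replace each activation by a local sector. In their example, a $\tanh$ network imitates an input-constrained predictive controller, and the ellipsoid shrinks as the sampling interval grows. They leave the joint design of network and trigger to future work. The present paper bounds what any such design can achieve.

### 1.1 Related Literature

Local sectors were used for RoA estimation under saturation by Hindi and Boyd (1998). Fazlyab, Morari and Pappas (2022) developed quadratic constraints for networks, and Yin, Seiler and Arcak (2022) combined them with IBP (Gowal et al., 2018) for closed-loop analysis. Zero biases are imposed in the synthesis method of Yin, Seiler, Jin and Arcak (2022). Triggers were added by de Souza, Tarbouriech and Girard (2023) and by Ma et al. (2025). These works give sufficient conditions, and do not bound the best certificate over all networks.

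The closest limitation results concern static verification. IBP-certifiable networks with biases are universal approximators (Baader, Mirman and Vechev, 2020; Wang et al., 2022), and Wang et al. need only two hidden layers. On the other hand, some functions have no ReLU representation that is analyzed exactly by IBP (Mirman, Baader and Vechev, 2022) or by single-neuron relaxations (Baader et al., 2024). Depth separations such as that of Telgarsky (2016) trade depth against width. The obstruction found here is quantitative and holds at every width.

### 1.2 Technical Contributions

All results concern bounded bias-free $\tanh$ networks analyzed by static local sectors.

- Theorem 1 bounds the RoA certifiable with interval bounds, for all widths, weights, causal triggers and Lyapunov or looped functions. Its proof uses a potential function that charges a factor of two in the interval bounds for each order of cancellation.
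- Theorem 2 matches this bound within a factor $432\,l^{5/2}$, for plants with one unstable mode and gain tolerance at most $1/2$.
- Theorem 3 treats bounds propagated through the sector relaxation itself. Under the same assumptions, it finds the optimum within a factor $16$. The exponent $1/(2l)$ becomes $1/(3^l-1)$.

### 1.3 Outline of This Paper

Section 2 formulates the problem. Sections 3 and 4 treat interval and sector-propagated bounds, respectively. Section 5 evaluates the exponents for an inverted pendulum, and Section 6 concludes.

### 1.4 Notation

Absolute values, inequalities, minima, suprema and scalar functions act entrywise. We write $a_\pm=\max(\pm a,0)$ and $\rho(p)=\tanh(p)/p$, with $\rho(0)=1$.

## 2 Problem Formulation

Consider the single-input plant
$$x(k+1)=Ax(k)+B\,(1+\Delta(k))\,u(k),\qquad |\Delta(k)|\le\sigma<1. \tag{1}$$
The nominal case is $\sigma=0$. Let $\lambda>1$ be a real eigenvalue of $A$ with a left eigenvector $v$ such that $v^\top B\ne0$. Scale $v$ so that $v^\top B=1-\lambda$. Then $z=v^\top x$ obeys
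$$z(k+1)=\lambda z(k)-(\lambda-1)(1+\Delta(k))u(k). \tag{2}$$

The controller has $l$ hidden layers of arbitrary widths:
$$p_1=W_1x,\qquad p_{i+1}=W_{i+1}\tanh p_i\quad(1\le i\le l),\qquad \mathcal N(x)=p_{l+1}.$$
It respects the normalized actuator limit, that is, $|\mathcal N(x)|\le1$ for all $x$.

The input $\mathcal N(x(k_q))$ is held from one transmission $k_q$ to the next. The trigger is any causal rule with $k_0=0$ and $k_{q+1}-k_q\ge\vartheta$. It may have memory and may stop transmitting.

If $|z(0)|\ge1-\sigma$ and $\Delta\equiv-\sigma$, then $|z|$ never decreases under inputs bounded by one. We therefore measure a set $\mathcal E$ by its *relative extent*
$$w(\mathcal E)=\sup_{x\in\mathcal E}\frac{|v^\top x|}{1-\sigma},$$
which is at most one for every subset of a robust RoA.

Let $\bar p_1,\dots,\bar p_l$ be nonnegative vectors, and put $\mathcal X=\{x:|W_1x|\le\bar p_1\}$. A tuple $G$ of diagonal matrices is *admissible* if the diagonal of each $G_i$ lies between $\rho(\bar p_i)$ and $1$. The *relaxed signals* are
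$$P_i(G)x=W_iG_{i-1}W_{i-1}\cdots G_1W_1x,\qquad 1\le i\le l+1.$$

**Definition 1.** The vectors $\bar p_i$ are *interval bounds* if $\bar p_i\ge|W_i|\tanh\bar p_{i-1}$ for $2\le i\le l$. They are *sector-propagated bounds* if, for the same $i$,
$$\bar p_i\ge\min\Big\{|W_i|\tanh\bar p_{i-1},\ \sup_{x\in\mathcal X,\ G\text{ admissible}}|P_i(G)x|\Big\}.$$

In both cases, induction over the layers gives $|p_i|\le\bar p_i$ on $\mathcal X$. The true signals on $\mathcal X$ are thus relaxed signals.

**Definition 2.** The *relaxed loop* holds the input $P_{l+1}(G^q)x(k_q)$, with an arbitrary admissible $G^q$ at each transmission. A set $\mathcal E$ is *certified* if, for all $\Delta$, the relaxed trajectories from $\mathcal E$ are uniformly bounded, tend to zero, and satisfy $x(k_q)\in\mathcal X$.

Every valid sector for $\tanh$ on $[-\bar p,\bar p]$ contains $[\rho(\bar p),1]$. A sound Lyapunov argument that keeps the transmitted states in $\mathcal X$, and knows the activations only through their sectors, therefore certifies its set in this sense. This is the form of argument used by Ma et al. (2025), whose event trigger fires only at multiples of $\vartheta$.

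Let $w_{\rm int}(l)$ and $w_{\rm sec}(l)$ be the suprema of $w(\mathcal E)$ over all networks of depth $l$, bounds of the respective type, triggers and certified sets. Then $w_{\rm int}(l)\le w_{\rm sec}(l)\le1$.

Put $\Lambda=\lambda^\vartheta$ and assume $\sigma\Lambda<1$. The *gain tolerance* is
$$\delta=\frac{1-\sigma\Lambda}{\Lambda-\sigma}\in(0,1),\qquad\text{so that}\qquad \frac{1+\delta}{1-\delta}=\frac{(\Lambda+1)(1-\sigma)}{(\Lambda-1)(1+\sigma)}. \tag{3}$$
For $\sigma=0$ it equals $\lambda^{-\vartheta}$. The problem is to determine $w_{\rm int}$ and $w_{\rm sec}$ in terms of $l$ and $\delta$.

## 3 Certification with Interval Bounds

### 3.1 Constraint Imposed by Sampling

The first lemma adapts the gain ratio $(\Lambda+1)/(\Lambda-1)$, familiar from Elia and Mitter (2001), to arbitrary triggers.

**Lemma 1.** *If $\mathcal E$ is certified and $w(\mathcal E)>0$, there are $x^*\in\mathcal X$ and $c\ge w(\mathcal E)$ such that $|P_{l+1}(G)x^*-c|\le c\delta$ for every admissible $G$.*

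**Proof.** Let $r$ be the supremum of $|v^\top x|$ over all transmitted states of relaxed trajectories from $\mathcal E$. Then $(1-\sigma)w(\mathcal E)\le r<\infty$.

Take such a state $x$, and continue its trajectory with any admissible $G$ and constant $\Delta=\pm\sigma$. Causality permits this. Put $z=v^\top x$ and $b=(1+\Delta)P_{l+1}(G)x$. After $s$ steps of the hold, the unstable coordinate equals $\lambda^sz-(\lambda^s-1)b$.

If another transmission occurs, this value lies in $[-r,r]$ for some $s\ge\vartheta$. Otherwise boundedness forces $b=z$. In either case
$$z-\frac{r-z}{\Lambda-1}\le b\le z+\frac{r+z}{\Lambda-1}.$$
Let $x^*$ be a limit of transmitted states with $|v^\top x^*|=r$. The inequalities and $\mathcal X$ are preserved under limits and under $x\mapsto-x$, so we may assume $v^\top x^*=r$. Using both signs of $\Delta$ gives
$$\frac r{1-\sigma}\le P_{l+1}(G)x^*\le\frac{r(\Lambda+1)}{(1+\sigma)(\Lambda-1)}.$$
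By (3), the value $c=r/((1-\sigma)(1-\delta))$ has the required properties. ∎

### 3.2 Combinations of Relaxed Signals

Fix $x^*$ from Lemma 1. A vector at layer $i$ has a *representation* with *sum* $S$ and *mass* at most $M$ if it equals a finite combination
$$\sum_\nu\beta_\nu P_i(G^\nu)x^*,\qquad \sum_\nu\beta_\nu=S,\qquad \sum_\nu|\beta_\nu|\le M,$$
with admissible $G^\nu$. We use the same terms for combinations of admissible diagonal matrices.

Sums and mass bounds add when vectors are added. They multiply when a represented vector is multiplied by such a combination of diagonal matrices and then by the next weight matrix.

**Lemma 2.** *Let $t>0$. If $\mathcal N(tx^*)$ has a representation with sum $t$ and mass at most $t/(2\delta)$, then $w(\mathcal E)\le2/t$.*

**Proof.** Lemma 1 gives $1\ge\mathcal N(tx^*)\ge tc-c\delta\cdot t/(2\delta)=tc/2$. ∎

The task is thus to represent the true output far outside the region where the sectors are valid. We need two facts about $\tanh$.

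**Lemma 3.** *Let $\bar p>0$, $a=1/\rho(\bar p)-1$ and $\varphi(y)=\tanh(\bar py)/\tanh\bar p$.*

*(i) We have $1-\rho(\bar p)\le\bar p^2/3$. If $C\ge1$ and $|p|\le C\bar p$, then $1-\rho(p)\le C^2(1-\rho(\bar p))$.*

*(ii) For each $y$ there is $\zeta\in[0,1]$ with $\varphi(y)=y+\zeta ay(1-y^2)$.*

**Proof.** Put
$$\alpha(p)=\frac1{\rho(p)}-1=\sum_{n\ge1}\frac{2p^2}{p^2+\pi^2n^2}.$$
As $|p|$ grows, $\alpha(p)$ increases and $\alpha(p)/p^2$ decreases from $1/3$. Since $1-\rho=\alpha/(1+\alpha)$, (i) follows. Moreover, $\alpha(\bar py)$ lies between $a$ and $ay^2$, and
$$\varphi(y)-y=y\,\frac{a-\alpha(\bar py)}{1+\alpha(\bar py)}.$$
This gives (ii). ∎

### 3.3 Limit on the Certified Region

Define
$$\Psi_l=\max_{K\in\{1,\dots,l\}}2^{-K/2}\,\delta^{1/(2K)}.$$

**Theorem 1.** *In the setting of Section 2, $w_{\rm int}(l)\le432\,l^{3/2}\,\Psi_l$ for every $l\ge1$.*

**Proof.** Put $t=1/(216\,l^{3/2}\Psi_l)$. We must show $w(\mathcal E)\le2/t$ for each certified set, so we may assume $t\ge1$ and $w(\mathcal E)>0$.

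*Step 1: normalization.* A neuron with bound zero carries zero in all true and relaxed evaluations at multiples of $x^*$. Delete these neurons. At each remaining neuron, divide the preactivation by $\bar p$ and the activation by $\tanh\bar p$. A superscript $+$ denotes the value after the neuron. With $a$ and $\varphi$ as in Lemma 3, we have the following.

- A true neuron acts as $y^+=\varphi(y)$.
- A relaxed neuron acts as $y^+=(1+a\tau)y$, with any $\tau\in[0,1]$.
- Each row of weights between hidden layers has absolute sum at most one, because the bounds are interval bounds.

Let $y$ denote the true signal at input $tx^*$. In the first layer, $|y|\le t$.

*Step 2: comparison signals.* We construct signals $h,\xi_0,\dots,\xi_{l-1}$. They equal $y$ at the first layer and pass through the same weights. At every neuron of layer $i$ they will satisfy
$$|y-h|\le1,\qquad \Phi:=|h|+\sum_{j=0}^{l-1}2^j|h-\xi_j|\le t,\qquad \xi_j=h\ \ (j\ge i-1). \tag{4}$$
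These conditions hold at the first layer. They define a symmetric convex set, so the weights preserve them. It remains to define the passage through a neuron.

Set $\mu_0=0$ and $\mu_j=2\max(|\xi_0|,\dots,|\xi_{j-1}|)$. If $|h|>\mu_j$, then $|h-\xi_n|\ge|h|/2$ for $n<j$, and hence $\Phi\ge2^{j-1}|h|$. Thus
$$|h|>\mu_j\quad\Longrightarrow\quad|h|\le2^{1-j}t. \tag{5}$$

Consider a neuron of layer $i<l$ with $h\ge0$. If $h<0$, negate all signals, apply the rule below, and negate again. Define
$$h^+=\min(h,\ y^++1).$$
We have $-1\le y\le h+1$. The function $\varphi$ is increasing, with $\varphi(-1)=-1$ and $\varphi(h+1)\le h+1$, so $-1\le y^+\le h+1$. Therefore $0\le h^+\le h$ and $|y^+-h^+|\le1$.

By Lemma 3(ii), $y^++1=(y+1)(1-\zeta ay(y-1))$. Here $y+1\ge h$ and $y(y-1)\le2\max(1,h)^2$. Together with $h^+\ge0$, this yields
$$h-h^+\le2a\max(1,h)^2\,h. \tag{6}$$

Let $d_j$ be the length of $[h^+,h]\cap[\mu_j,\mu_{j+1}]$, and define
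$$\xi_j^+=\xi_j-\sum_{n<j}d_n.$$
Since $\xi_{i-1}=h$, we have $\mu_i\ge h$. Hence $\sum_{n<i}d_n=h-h^+$ and $d_n=0$ for $n\ge i$. In particular, $\xi_j^+=h^+$ for $j\ge i$.

To check the potential, put $D_j=\sum_{n>j}d_n$. Then $D_j\le(h-\mu_{j+1})_+\le(h-\xi_j)_+$, and so
$$|h^+-\xi_j^+|=|h-\xi_j-D_j-d_j|\le|h-\xi_j|-D_j+d_j.$$
Summing with the weights $2^j$ gives
$$\Phi^+-\Phi\le\sum_nd_n\Big(-1+2^n-\sum_{j<n}2^j\Big)=0.$$
This establishes (4) at layer $i+1$.

We also have
$$d_j\le\kappa_j\,a\,|\xi_j|,\qquad \kappa_j:=4\max(1,2^{1-j}t)^2. \tag{7}$$
Indeed, if $d_j>0$, then $h>\mu_j$ and $\mu_{j+1}=2|\xi_j|$. With $m=\min(h,\mu_{j+1})$, we get $d_j\le m-h^+\le m(1-h^+/h)$. Now apply (6) and (5).

*Step 3: representation of the $\xi_j$.* We claim that, at every hidden layer, the vector $\xi_j$ has sum $t$ and mass at most $tM_j$, where
$$M_j=\prod_{n<j}(1+2l\kappa_n).$$
Since $\xi_0^+=\xi_0$, the signal $\xi_0$ is $t$ times the relaxed signal with $\tau=0$ everywhere. This proves the claim for $j=0$.

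The difference $\xi_{j+1}-\xi_j$ vanishes at the first layer. By (7), each neuron passes it unchanged and adds a term $\kappa_ja\tau\xi_j$ with $|\tau|\le1$. We freeze these numbers $\tau$ and write
$$a\tau=(1+a\tau_+)-(1+a\tau_-). \tag{8}$$
For a whole layer, (8) is a difference of two admissible diagonal matrices. Each layer therefore contributes a vector of sum zero and mass at most $2\kappa_jtM_j$, which is carried forward with $\tau=0$. Fewer than $l$ layers contribute, so the claim follows by induction.

*Step 4: representation of the true output.* Put $\varepsilon=1/(6l)$. Let $K$ be the number of indices $j\in\{0,\dots,l-1\}$ with $2^j<12lt$, so that $1\le K\le l$. At every neuron we can write
$$y^+=(1+a\hat\tau)y+\sum_{j<K}3\kappa_ja\tau_j\xi_j,\qquad \hat\tau\in[-3\varepsilon,1],\quad|\tau_j|\le1. \tag{9}$$

If $|y|\le1+\varepsilon$, take $\hat\tau=\zeta(1-y^2)$ and all $\tau_j=0$.

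Otherwise $|h|\ge|y|-1>\varepsilon$. Let $j$ be the least index with $|h|\le2|\xi_j|$, which exists because $\xi_{l-1}=h$. Then $|h|>\mu_j$, so (5) gives $\varepsilon<|h|\le2^{1-j}t$, and thus $j<K$. Moreover,
$$|y^+-y|\le a|y|(|y|+1)(|y|-1)\le6a\max(1,|h|)^2|h|\le3\kappa_ja|\xi_j|.$$
Hence (9) holds with $\hat\tau=0$.

For the first term of (9), use
$$1+a\hat\tau=(1+3\varepsilon)(1+a\tau')-3\varepsilon(1+a),\qquad \tau'=\frac{\hat\tau+3\varepsilon}{1+3\varepsilon}\in[0,1].$$
This combination has sum one and mass $1+1/l$, so at most $l$ such layers multiply the mass by less than three. For the other terms of (9), use (8) and Step 3.

Expanding the recursion (9) over the layers now represents $\mathcal N(tx^*)$ with sum $t$ and mass at most
$$3t\Big(1+\sum_{j<K}6l\kappa_jM_j\Big)=3t\big(1+3(M_K-1)\big)\le9tM_K.$$

*Step 5: conclusion.* For $j<K$ we have $\max(1,2^{1-j}t)\le12l\,2^{-j}t$, and hence
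$$1+2l\kappa_j\le(36\,l^{3/2}\,2^{-j}t)^2.$$
It follows that
$$18M_K\delta\le18^K(36\,l^{3/2}t)^{2K}2^{-K(K-1)}\delta=\big(216\,l^{3/2}t\,2^{-K/2}\delta^{1/(2K)}\big)^{2K}\le1.$$
The mass is at most $t/(2\delta)$, and Lemma 2 applies. ∎

**Remark 1.** Theorem 1 with $\sigma=0$ also covers any other uncertainty model that admits the zero perturbation, whatever integral quadratic constraints describe it. A set certified simultaneously for all hold lengths up to $\bar s$ is covered with $\vartheta=\bar s$.

### 3.4 A Matching Network

The construction uses two standard devices: a $\tanh$ neuron with a small input weight acts almost as a wire, and successive stages can correct each other's residuals.

Fix $K\le l$, a small $\eta>0$, and levels $R_i>0$ with $\sum_{i\le K}R_i\le1$. Put $c_0=1/((1-\sigma)(1-\delta))$. Starting from $e_1=c_0v^\top x$ and $f_1=0$, define for $i\le K$
$$
\begin{aligned}
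e_{i+1}&=\eta^{-1}\tanh(\eta e_i)-R_i\tanh(e_i/R_i),\\
f_{i+1}&=\eta^{-1}\tanh(\eta f_i)+R_i\tanh(e_i/R_i).
\end{aligned}\tag{10}
$$
For $K<i\le l$, let $f_{i+1}=\eta^{-1}\tanh(\eta f_i)$. The output is $f_{l+1}$.

This is a bias-free network of depth $l$ and width at most three. Since $|\eta^{-1}\tanh(\eta f)|\le|f|$, its output is bounded by $\sum R_i\le1$. We call the neurons containing $\eta$ *wires*.

Given $r>0$, assign the bound $\eta2^{i-1}r$ to the wires of layer $i$. Assign a bound $b_i$, independent of $\eta$, to the neuron with preactivation $e_i/R_i$, where $b_1=r/R_1$. Then $\mathcal X=\{x:|e_1|\le r\}$.

**Lemma 4.** *Suppose that $\lambda$ is simple and all other eigenvalues of $A$ lie in the open unit disc. Suppose also that the assigned bounds satisfy Definition 1 for small $\eta$, and that $\prod_{i\le K}(b_i^2/3)<\delta$. Then, for small $\eta$ and periodic transmission with period $\vartheta$, every bounded subset of $\mathcal X$ is certified. In particular, there are certified ellipsoids with $w=(1-\delta)r$.*

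**Proof.** Let $g_i$ be the relaxed gain of the neuron $e_i/R_i$. If all wires have gain one, then $e_{i+1}=(1-g_i)e_i$ and $e_i+f_i=e_1$. The output is then $\big(1-\prod_i(1-g_i)\big)e_1$, where $0\le1-g_i\le b_i^2/3$.

In general the relaxed output is $\gamma e_1$, where $\gamma$ is a polynomial in the gains with coefficients independent of $\eta$. The wire gains tend to one uniformly as $\eta\to0$. For small $\eta$ we thus have $|\gamma-1|\le\delta'$, with some $\delta'<\delta$.

By (2),
$$z(k_{q+1})=\big(\Lambda-(\Lambda-1)c_0\gamma(1+\bar\Delta)\big)z(k_q),$$
where $\bar\Delta\in[-\sigma,\sigma]$ is a weighted average of $\Delta$ over the hold. By (3), $c_0\gamma(1+\bar\Delta)$ lies in a fixed compact subset of $(1,(\Lambda+1)/(\Lambda-1))$. Thus $|z(k_q)|$ contracts uniformly and $x(k_q)\in\mathcal X$. The other modes are stable and are driven by an exponentially decaying input. ∎

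**Theorem 2.** *If $\lambda$ is simple, all other eigenvalues of $A$ lie in the open unit disc, and $\delta\le1/2$, then*
$$\frac{\Psi_l}{l}\le w_{\rm int}(l)\le432\,l^{3/2}\,\Psi_l .$$

**Proof.** The upper bound is Theorem 1. For the lower bound, let $K$ attain $\Psi_l$, and choose
$$R_i=1/K,\qquad r=2\Psi_l/K,\qquad b_i=2^{i-1}r/R_i=2^i\Psi_l.$$
Since $\tanh p\le p$ for $p\ge0$, interval propagation through (10) at most doubles a common bound on $e_i$ and $f_i$. The assigned bounds are therefore interval bounds. Finally,
$$\prod_{i\le K}\frac{b_i^2}3=3^{-K}\,2^{K(K+1)}\,2^{-K^2}\delta=(2/3)^K\delta<\delta .$$
Lemma 4 gives $w=(1-\delta)r\ge\Psi_l/l$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, let $L=\log_2(1/\delta)\to\infty$. For fixed $l$,*
$$w_{\rm int}(l)=\Theta\big(\delta^{1/(2l)}\big).$$
*If $l\ge\sqrt L$ and $\log l=o(\sqrt L)$, then*
$$w_{\rm int}(l)=2^{-(1+o(1))\sqrt L}.$$
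*In the nominal case, $L=\vartheta\log_2\lambda$.*

**Proof.** We have $\Psi_l=\max_K2^{-(K+L/K)/2}\le2^{-\sqrt L}$. For $l\le\sqrt L$, the maximum is attained at $K=l$. For $l\ge\sqrt L$, the choice $K=\lceil\sqrt L\rceil$ gives $\Psi_l\ge2^{-\sqrt L-1/2}$. Apply Theorem 2. ∎

**Remark 2.** The bounds are sharp for the class of certificates in Definition 2. The particular looped-function inequalities of Ma et al. (2025) may lose more, and their feasibility for (10) is not claimed. Theorem 1 gives no information once $l\ge2^{2\sqrt L/3}$. Whether its factor $l^{3/2}$ can be removed is left open.

## 4 Certification with Sector-Propagated Bounds

In (10), the residuals $e_i$ shrink on $\mathcal X$ while their interval bounds nearly double. Bounds that track the relaxed signals avoid this growth.

**Theorem 3.** *Let $\beta=\delta^{1/(3^l-1)}$. In the setting of Section 2, $w_{\rm sec}(l)\le4\beta$. Under the assumptions of Theorem 2,*
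$$\beta/4\le w_{\rm sec}(l)\le4\beta .$$

**Proof.** For the upper bound, put $t=(2\delta)^{-1/(3^l-1)}/\sqrt2$. Then $2/t\le4\beta$, and we may assume $t\ge1$. Define $C_1=t$ and $C_{i+1}=2C_i^3$.

We claim that the true signal $p_i$ at input $tx^*$ has a representation with sum $t$ and mass at most $C_i$, and that $|p_i|\le C_i\bar p_i$ for $i\le l$. This is clear for $i=1$.

Suppose the claim holds at layer $i\le l$, and let $\hat G=\operatorname{diag}\rho(p_i)$. By Lemma 3(i), $G'=I-(I-\hat G)/C_i^2$ is admissible. Since
$$\hat G=C_i^2G'-(C_i^2-1)I,$$
the vector $p_{i+1}=W_{i+1}\hat Gp_i$ has sum $t$ and mass at most $C_{i+1}$. This gives $|p_{i+1}|\le C_{i+1}\sup_G|P_{i+1}(G)x^*|$. Concavity of $\tanh$ on $[0,\infty)$ also gives $|p_{i+1}|\le C_i|W_{i+1}|\tanh\bar p_i$. These two estimates prove the claim.

Finally, $C_{l+1}=t(\sqrt2\,t)^{3^l-1}=t/(2\delta)$, and Lemma 2 applies.

For the lower bound, use (10) with
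$$K=l,\qquad R_i=2^{-i},\qquad r=\beta/2,\qquad b_i=\beta^{3^{i-1}}.$$
On $\mathcal X$, all relaxed signals satisfy $|e_i|,|f_i|\le2^{i-1}r$, which justifies the wire bounds. For small $\eta$, both gains acting on $e_i$ lie in $[1-b_i^2/3,1]$, so $|e_{i+1}|\le b_i^2|e_i|/3$. By induction,
$$|e_{i+1}|/R_{i+1}\le2b_i^3/3\le b_{i+1}.$$
The bounds are thus sector-propagated. Since $\prod_i(b_i^2/3)=3^{-l}\delta<\delta$, Lemma 4 gives $w=(1-\delta)\beta/2\ge\beta/4$. ∎

**Remark 3.** Under the assumptions of Theorem 2, depth $l=\lceil\log_3(L+1)\rceil$ gives $\beta\ge1/2$. A network of width three then has a true robust RoA of relative extent at least $1/8$, however small $\delta$ is. With interval bounds, the certified extent tends to zero for all networks of depth polynomial in $L$. The gap between the two certificates therefore persists when each is given its own best network.

## 5 Numerical Example

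The linear part of the pendulum model in Ma et al. (2025) has
$$A\approx\begin{bmatrix}1&0.01\\0.196&0.98667\end{bmatrix},$$
with eigenvalues approximately $1.0381$ and $0.9486$. For $\sigma=0$, this gives $L\approx0.05395\,\vartheta$. The table lists the increase in $\vartheta$ that halves the decay factor in Corollary 1 and Theorem 3.

| Hidden layers $l$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Interval bounds, $\lambda^{-\vartheta/(2l)}$ | 37 | 74 | 111 | 148 |
| Sector-propagated bounds, $\lambda^{-\vartheta/(3^l-1)}$ | 37 | 148 | 482 | 1483 |

With two hidden layers, as in that example, no width, training method or trigger improves on the order $\lambda^{-\vartheta/4}$ under interval bounds. The upper bounds extend to the sector-uncertain pendulum by Remark 1, while the lower bounds concern its linear part. The upper bounds exceed one for the intervals $\vartheta\le5$ used there, so they do not explain the size of those particular ellipsoids.

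The limit can also be reached with short intervals. For fixed $\vartheta$ and $\sigma\uparrow\lambda^{-\vartheta}$, Corollary 1 gives $w_{\rm int}(2)=\Theta\big((\lambda^{-\vartheta}-\sigma)^{1/4}\big)$.

## 6 Conclusion

For single-input plants with one unstable mode $\lambda>1$ and gain tolerance $\delta\le1/2$, the largest sector-certified extent of the RoA of a bounded bias-free $\tanh$ controller has been determined up to factors that depend only on depth. With interval bounds it is of order $\delta^{1/(2l)}$ at fixed depth, and polynomial depth improves it only to about $2^{-\sqrt{\log_2(1/\delta)}}$. With sector-propagated bounds it is of order $\delta^{1/(3^l-1)}$. Networks with biases, other activations, an external saturation block and dynamic multipliers on the activations are not covered.
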